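# Ordinary counter-examples for the BFGS method

Claude

*Autonomous unpublished manuscript*

**Abstract** The known smooth counter-examples for the BFGS method are functions built around a prescribed sequence of iterates. We ask whether the same cycles occur in functions that were not designed for them. We study $f(x)=h(x_1)+\dots+h(x_n)$ and show that, from suitably chosen initial points and matrices, the method can take unit steps forever, satisfy the strong Wolfe conditions with the usual constants, and keep its gradients bounded away from zero. This happens (a) for Rastrigin's function and for $\sum(x_i^8-x_i^2)$ whenever $n\ge4$, where the iterates follow the octagon of Dai's perfect example; (b) whenever $n\ge7$, for an open and dense set of coercive $C^2$ functions $h$ that are not quasiconvex, including almost every such polynomial of even degree at least eight; (c) for all functions, separable or not, that are sufficiently $C^2$-close to those in (b).

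**Keywords** Unconstrained optimization · BFGS method · Separable function · Generic nonconvergence

**Mathematics Subject Classification** 49M37 · 90C30

## 1 Introduction

Let $f\in C^2(\mathbb R^n)$. Starting from a point $x_1$ and a positive definite matrix $B_1$, the BFGS method for minimizing $f$ computes

$$x_{k+1}=x_k-\alpha_kB_k^{-1}g_k,\qquad 
B_{k+1}=B_k-\frac{B_k\delta_k\delta_k^TB_k}{\delta_k^TB_k\delta_k}+\frac{\gamma_k\gamma_k^T}{\delta_k^T\gamma_k},\tag{1.1}$$

where $g_k=\nabla f(x_k)$, $\delta_k=x_{k+1}-x_k$ and $\gamma_k=g_{k+1}-g_k$. Implementations normally try $\alpha_k=1$ first, and keep it if it satisfies the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\mu\,g_k^T\delta_k,\qquad |g_{k+1}^T\delta_k|\le\eta\,|g_k^T\delta_k|.\tag{1.2}$$

Here $0<\mu<\eta<1$, and the usual values are $\mu=10^{-4}$ and $\eta=0.9$.

Powell [10] proved global convergence for convex functions with bounded level sets. Without convexity the method can fail, as shown by Powell [11], Dai [2] and Mascarenhas [6] for various line searches. Dai [3] then gave a polynomial in four variables on which unit steps are exact line searches and the iterates approach the vertices of an octagon. That polynomial is unbounded below. Mascarenhas [7] obtained unit steps and bounded level sets in nine variables, with a function supplied by Whitney's extension theorem. Recently Diao [4] treated arbitrary Wolfe constants, with an unbounded sequence of iterates in the plane.

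In each of these works the iterates and gradients are chosen first, and $f$ is then made to interpolate them. The examples therefore do not tell us whether a convergence theorem might hold for the nonconvex functions that one actually meets. This suggests the following question: *Does the cycle of the perfect example, or one like it, occur in ordinary functions?*

We say that $f$ **traps** the method if there are $x_1$ and $B_1\succ0$ for which (1.1) with $\alpha_k\equiv1$ generates a bounded infinite sequence, every step satisfies (1.2), and $\inf_k\|g_k\|>0$. Any line search that tries the unit step first, and accepts it when (1.2) holds, produces this sequence. We consider the functions

$$f(x)=\sum_{i=1}^n h(x_i).\tag{1.3}$$

**Theorem 1.1** *Let $n\ge4$ and $\mu\le0.026$, and let $\eta\in(\mu,1)$ be arbitrary. Suppose that $h\in C^2(\mathbb R)$ is even and that, for some $s>0$,*

$$h'(\sqrt2s)=-\sqrt2\,h'(s)\ne0,\qquad h''(s)+h''(0)\ne0,\qquad h''(s)+h''(\sqrt2s)\ne0.\tag{1.4}$$

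*Then (1.3) traps the method, along a sequence with $g_{k+1}^T\delta_k/g_k^T\delta_k\to0$. This applies to Rastrigin's function, for which $h(x)=x^2+10-10\cos2\pi x$, and to $h(x)=x^8-x^2$.*

Let $\mathcal H$ be the set of functions $h\in C^2(\mathbb R)$ that tend to $+\infty$ as $|x|\to\infty$ and are not quasiconvex. Two such functions are close if their difference and its first two derivatives are uniformly small.

**Theorem 1.2** *Let $\mu\le0.05$ and $\eta\ge0.4$. There is an open and dense set $\mathcal G\subset\mathcal H$ such that (1.3) traps the method for every $h\in\mathcal G$ and every $n\ge7$. For each even degree at least eight, $\mathcal G$ contains Lebesgue almost every polynomial of that degree in $\mathcal H$.*

**Theorem 1.3** *The set $\mathcal G$ can be chosen to have the following further property. For $h\in\mathcal G$ and $n\ge7$, there are a ball $K$ and $\varepsilon>0$ such that every $\tilde f\in C^2(\mathbb R^n)$ with $\|\tilde f-f\|_{C^2(K)}<\varepsilon$ traps the method, for the same $\mu$ and $\eta$.*

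So among the functions (1.3) with $h\in\mathcal H$ and $n\ge7$, which all have bounded level sets, being a counter-example is the typical case. The initial data are specially chosen, as in the earlier examples, and we make no claim about random initial data.

The proofs have four stages. (1) In Sect. 2 we describe cycles without reference to a function. The self-similar form is taken from [3,6,7]. Dai [3, Sect. 4] remarks that a seven-point cycle exists in four dimensions. We need a different one, with six dimensions and inexact steps. (2) In Sect. 3 we show that a function carries a cycle as soon as it satisfies finitely many conditions at the limiting vertices. The tool is Perron's method [9]. Mascarenhas [7] points out the connection between these cycles and that theory, and Xie [12] uses a stable manifold of a normalized BFGS return map for nonsmooth convex examples. (3) In Sect. 4 we obtain the conditions from symmetry and Morse theory. (4) In Sect. 5 we remove the symmetry.

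Two proofs evaluate explicit formulae in decimal arithmetic. These are the proofs of Lemma 2.2 and Lemma 5.1, and the second is needed only for Theorem 1.3.

## 2 Building self-similar cycles

### 2.1 The form of a cycle

Put $d_k=-g_k^T\delta_k$. For positive definite matrices and $d_k>0$, the iteration (1.1) with $\alpha_k=1$ is equivalent to

$$B_{k+1}\delta_k=\gamma_k,\qquad 
B_k=B_{k+1}-\frac{\gamma_k\gamma_k^T}{\delta_k^T\gamma_k}+\frac{g_kg_k^T}{d_k}.\tag{2.1}$$

Indeed, these two equations imply $B_k\delta_k=-g_k$. They are invariant under affine changes of the variables.

A **cycle** of period $N$ and ratio $t\in(0,1)$ is a solution $x_k=(u_k,v_k)$, $g_k=(l_k,c_k)$, $B_k\succ0$ $(k\ge0)$ of (2.1), with $d_k>0$, such that

$$u_k,\quad t^{-k}v_k,\quad t^{-k}l_k,\quad c_k,\quad t^{-k}D^kB_kD^k\qquad\big(D=\operatorname{diag}(I,tI)\big)\tag{2.2}$$

are $N$-periodic. No objective function is involved. The two periodic sequences

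$$r_k=\frac{g_{k+1}^T\delta_k}{d_k},\qquad 
\omega_k=\frac{c_k^Tv_k-c_{k+1}^Tv_{k+1}}{d_k}\tag{2.3}$$

will decide whether (1.2) holds.

Dai [3, Sects. 2 and 3.1] constructs a cycle of period eight with $u_k,v_k\in\mathbb R^2$ and $t\approx0.7973$. Its nonzero vectors $u_k$ and $c_k$ rotate at each step by $\pi/4$ and $3\pi/4$, respectively. It has $r_k=0$ and $\omega_k\approx0.026483$; see [3, (3.9)]. We call it **the octagon**.

### 2.2 Reducing consistency to a polynomial identity

Let $e_j=\exp(2\pi \mathrm ij/7)$. We use six complex coordinates, indexed by $j=\pm1,\pm2,\pm3$. Real vectors are those whose coordinates $j$ and $-j$ are conjugate, and gradients act on steps by the bilinear pairing $\sum g_j\delta_j$. The indices $\pm1$ form the $u$-part, and the others form the $v$-part. Set

$$m_j=e_j\quad(j=\pm1),\qquad m_j=t/e_j\quad(j=\pm2,\pm3),\qquad p_j=t/m_j.$$

Let $M=\operatorname{diag}(m_j)$ and $P=\operatorname{diag}(p_j)$, with characteristic polynomials $\chi_M$ and $\chi_P$. Finally, put

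$$\kappa=t^{-2},\qquad Q(z)=(z-1)(z-t)+\kappa z.$$

**Lemma 2.1** *Suppose that*

$$(z-1)\chi_M(z)+\chi_P(z)=Q(z)T(z),\tag{2.4}$$

*where $T$ is a polynomial whose roots all lie in $|z|<\sqrt t$. Define $g=(1,\dots,1)^T$ and*

$$\sigma_j=-\frac{T(m_j)}{\chi_M'(m_j)},\qquad 
B_{ij}=\frac{(p_i-1)(p_j-1)/\kappa-1}{p_ip_j/t-1}.$$

*Then $x_k=M^k(M-I)^{-1}\sigma$, $g_k=P^kg$, $B_k=t^{-k}P^kBP^k$ is a cycle of period seven. It has $d_k=t^k$ and $r_k=\kappa-1$, and every $\sigma_j$ is nonzero.*

*Proof* No product $p_ip_j$ equals $t$, so $B$ is defined. The polynomials $\chi_M$ and $\chi_P$ have no common root, so (2.4) gives $\sigma_j\ne0$. Since $T$ is monic of degree five,

$$K(z):=\frac{T(z)}{\chi_M(z)}=-\sum_j\frac{\sigma_j}{z-m_j},\qquad g^T\sigma=\sum_j\sigma_j=-1.$$

Setting $z=0$ in (2.4) gives $tT(0)=t^2-t^4$. Hence $(Pg)^T\sigma=tK(0)=\kappa-1$, and $\gamma=Pg-g$ satisfies $\gamma^T\sigma=\kappa$.

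We have $\sum_j\sigma_j/(zp_j/t-1)=1-zK(z)$ and $\sum_j\sigma_jp_j/(zp_j/t-1)=-tK(z)$. At $z=p_i$ these give

$$(B\sigma)_i=\frac{Q(z)K(z)-(z-1)}{\kappa}-1=\frac{\chi_P(z)}{\kappa\chi_M(z)}-1=-1.$$

So $B\sigma=-g$. By the definition of $B$,

$$t^{-1}PBP=B-gg^T+\gamma\gamma^T/\kappa.\tag{2.5}$$

This proves (2.1) for $k=0$, and $PM=tI$ extends it to all $k$. The periodicity in (2.2) is immediate.

It remains to show that $B\succ0$. With $\Pi=I+\sigma g^T$ we have $B-gg^T=\Pi^TB\Pi$. Thus (2.5) becomes

$$tB=(\Pi M)^TB(\Pi M)+(M\gamma)(M\gamma)^T/\kappa.\tag{2.6}$$

The characteristic polynomial of $\Pi M$ is

$$\chi_M(z)\Big(1-\sum_j\frac{\sigma_jm_j}{z-m_j}\Big)=zT(z).$$

So $\Pi M/\sqrt t$ has spectral radius less than one, and iterating (2.6) gives $B\succeq0$.

Suppose that $Bx=0$. Then $g^Tx=-\sigma^TBx=0$, and (2.6) gives $B\Pi Mx=0$ and $\gamma^TMx=0$. Also $(Pg)^TMx=tg^Tx=0$. Therefore $g^TMx=0$ and $BMx=0$. So $\ker B$ is invariant under $M$ and annihilated by $g$. The $m_j$ are distinct and no coordinate of $g$ vanishes, which forces $\ker B=\{0\}$. □

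### 2.3 Choosing the ratio

**Lemma 2.2** *Some $t\in(0.8530,0.8531)$ satisfies the assumptions of Lemma 2.1. The resulting cycle has $0<r_k<0.375$ and $\omega_k>0.055$.*

*Proof* Write $A_j=2\cos(2\pi j/7)$ and $W=z/t+t/z$. On the circle $|z|=\sqrt t$,

$$z^2-A_jz+1=z(\overline W-A_j),\qquad z^2-A_jtz+t^2=tz(W-A_j).$$

On the upper half of this circle, the function $G=(z-1)\chi_M/\chi_P$ is therefore equal to $t|z-1|e^{\mathrm i\Phi}$, where

$$\Phi=\arg(z-1)+2(\psi_1+\psi_2+\psi_3),$$

$$\psi_1=\arg(A_1-\overline W),\qquad\psi_2=\arg(W-A_2),\qquad\psi_3=\arg(W-A_3).$$

All four arguments are taken in $(0,\pi)$. As $z\to-\sqrt t$ we have $\Phi\to5\pi$.

For $t$ in the stated interval, the roots $z_\pm$ of $Q$ are conjugate points of the circle, with real part $(1+t-\kappa)/2$. Since $|z_\pm-1|^2=Q(1)=t^{-2}$, they are exactly the points of the circle where $|G|=1$. At the upper root $z_+$ the arguments are as follows.

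| $t$ | $\pi-\arg(z_+-1)$ | $\psi_1$ | $\psi_2$ | $\psi_3$ | $\Phi-\pi$ |
|---|---|---|---|---|---|
| 0.8530 | 0.864708 | 0.208356 | 0.157988 | 0.066113 | $+0.00021$ |
| 0.8531 | 0.864845 | 0.208313 | 0.157796 | 0.066049 | $-0.00053$ |

Hence $\Phi(z_+)=\pi$ for some intermediate $t$. Then $G(z_\pm)=-1$, which gives (2.4).

Let $Z$ be the number of zeros of $F=(z-1)\chi_M+\chi_P$ inside the circle. The derivative of $|G|$ along the circle is nonzero at $z_\pm$. So $z_\pm$ are simple zeros of $F$, and there are no others on the circle. The total variation of $\arg F$, with sign, over the two open arcs between them is thus $2\pi(Z+1)$.

On the right arc, $|G|<1$ and $F=\chi_P(1+G)$. On the left arc, $|G|>1$ and $F=\chi_PG(1+1/G)$. The factors $1+G$ and $1+1/G$ have positive real part on their arcs. They leave zero transversally to the imaginary axis, again because $|G|$ has nonzero derivative. So each changes its argument by less than $\pi$. The factor $\chi_P$ has two roots inside the circle and contributes $4\pi$. The factor $G$ contributes $2(5\pi-\pi)=8\pi$. Hence $|2\pi(Z+1)-12\pi|<2\pi$, and $Z=5$. All roots of $T$ lie inside the circle.

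Finally, $r_k=t^{-2}-1<0.375$, and

$$\omega_k=(1-t)\sum_{j=\pm2,\pm3}\frac{\chi_P(m_j)}{(1-m_j)Q(m_j)\chi_M'(m_j)}.$$

To three decimals, the terms with $j=\pm2$ have real part $0.143$ and those with $j=\pm3$ have real part $0.049$. This gives $\omega_k>0.055$. □

We call this cycle **the heptagon**.

## 3 Transferring a cycle to a given function

We now mark the data of a cycle with bars. The next result asks nothing of $f$ away from the limiting vertices.

**Proposition 3.1** *Let a cycle be given, and let $f\in C^2(\mathbb R^n)$. Suppose that there are affine coordinates $(u,v,w)$, where $w$ may be absent, in which the points $V_k=(\bar u_k,0,0)$ satisfy*

$$f(V_k)=f^*,\qquad\nabla f(V_k)=(0,\bar c_k,0),\qquad\det\nabla^2_{uu}f(V_k)\ne0\tag{3.1}$$

*for all $k$. Then there is a BFGS sequence $(x_k,B_k)_{k\ge k_0}$ for $f$, with unit steps and $B_k\succ0$, such that*

$$x_k-V_k\to0,\qquad\frac{g_{k+1}^T\delta_k}{d_k}-\bar r_k\to0,\qquad\frac{f(x_k)-f(x_{k+1})}{d_k}-\bar\omega_k\to0.$$

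*In particular, $f$ traps the method if $\bar c_k\neq0$, $\bar\omega_k>\mu$ and $|\bar r_k|<\eta$ for all $k$.*

*Proof* **Local coordinates.** By (3.1) we may use $(l,v,w)$, where $l=\nabla_uf$, as $C^1$ coordinates near $V_k$. Then $u$, $\nabla_vf$ and $\nabla_wf$ are $C^1$ functions of $(l,v,w)$. Let $S_k$ be the derivative of $\nabla_wf$ with respect to $w$ at the origin of these coordinates. It is periodic in $k$.

Extend $D$ to $\operatorname{diag}(I,tI,\sqrt t\,I)$, and put

$$\hat x_k=D^{-k}x_k,\qquad\hat g_k=t^{-k}D^kg_k,\qquad\hat B_k=t^{-k}D^kB_kD^k.$$

Our unknowns are $z_k=(\hat l_k,\hat v_k,\hat w_k,\hat B_k)$, where $(l_k,v_k,w_k)=(t^k\hat l_k,t^k\hat v_k,t^{k/2}\hat w_k)$. As functions of $z_k$,

$$\hat x_k=(\bar u_k,\hat v_k,\hat w_k)+o(1),\qquad\hat g_k=(\hat l_k,\bar c_k,S_k\hat w_k)+o(1).\tag{3.2}$$

The errors tend to zero in $C^1$ on bounded sets, and they are $O(t^{k/2})$ when $\hat w_k=0$.

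**The limiting equations.** Put

$$\hat\delta=D\hat x_{k+1}-\hat x_k,\qquad\hat\gamma=tD^{-1}\hat g_{k+1}-\hat g_k,\qquad B^+=tD^{-1}\hat B_{k+1}D^{-1}.$$

Then (2.1) reads

$$B^+\hat\delta-\hat\gamma=0,\qquad 
\hat B_k-B^++\frac{\hat\gamma\hat\gamma^T}{\hat\delta^T\hat\gamma}+\frac{\hat g_k\hat g_k^T}{\hat g_k^T\hat\delta}=0.\tag{3.3}$$

Write this as $E_k(z_k,z_{k+1})=0$. Dropping the errors in (3.2) gives smooth equations $E_k^\infty=0$ that are periodic in $k$. They have a periodic solution $\bar z_k$, obtained from the cycle by taking $\hat w_k=0$ and appending a diagonal block $\beta I$ to the matrix. We choose $\beta>0$ to be an eigenvalue of no $S_k$. Then

$$E_k(\bar z_k,\bar z_{k+1})=O(t^{k/2}),$$

and $E_k-E_k^\infty\to0$ in $C^1$ on neighborhoods of $(\bar z_k,\bar z_{k+1})$ of a fixed size.

Let $(\mathcal L\xi)_k=L_k\xi_k+L_k'\xi_{k+1}$ be the linearization of $E^\infty_k$ at $\bar z$. Each $L_k$ is invertible. Indeed, a vector $(\dot l,\dot v,\dot w,\dot B)$ in its kernel satisfies

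$$B^+(0,\dot v,\dot w)=(\dot l,0,S_k\dot w).$$

The $v$-rows give $\dot v=0$ and the $w$-rows give $\dot w=0$. Then $\dot l=0$, and the second equation of (3.3) gives $\dot B=0$.

**A right inverse.** Since $L_k$ is invertible, $\mathcal L\xi=b$ is a backward recursion. Over one period it takes the form $\xi_{jN}=\Lambda\xi_{(j+1)N}+\tilde b_j$, with a fixed matrix $\Lambda$. Choose $\varrho\in(\sqrt t,1)$ so that no eigenvalue of $\Lambda$ has modulus $\varrho^{-N}$. Split $\Lambda=\Lambda_1\oplus\Lambda_2$ according to whether the moduli are smaller or larger than $\varrho^{-N}$. For $k_0=j_0N$, the two components of a solution are

$$\xi^{(1)}_{jN}=\sum_{i\ge0}\Lambda_1^i\,\tilde b^{(1)}_{j+i},\qquad 
\xi^{(2)}_{jN}=-\sum_{i=j_0}^{j-1}\Lambda_2^{i-j}\,\tilde b^{(2)}_i.$$

The remaining $\xi_k$ follow from the recursion. This defines a right inverse $\mathcal R$ of $\mathcal L$. It is bounded in the norm $\sup_{k\ge k_0}\varrho^{-k}|\xi_k|$, uniformly in $k_0$.

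**The sequence.** Put $\mathcal N(\xi)=E(\bar z+\xi)-\mathcal L\xi$. As $k_0\to\infty$, both $\|\mathcal N(0)\|$ and the Lipschitz constant of $\mathcal N$ on the unit ball of this norm tend to zero. For large $k_0$, the map $-\mathcal R\mathcal N$ is therefore a contraction of that ball. Its fixed point solves (3.3), with $|z_k-\bar z_k|\le\varrho^k$. The matrices are positive definite and $d_k>0$, because this is so for $\bar z$.

Since $\hat w_k\to0$, we have $x_k-V_k=o(t^{k/2})$. Taylor's formula gives

$$f(x_k)=f^*+\bar c_k^T\bar v_k+o(t^k).$$

Likewise, $d_k$ and $g_{k+1}^T\delta_k$ differ from their values on the cycle by $o(t^k)$. The limits follow. Discarding finitely many iterations proves the last assertion. □

## 4 Locating the polygons in separable functions

Suppose that $f$ is invariant under an orthogonal map $R$, and take $V_k=R^kV$. Then $f(V_k)$ is constant and $\nabla f(V_k)=R^k\nabla f(V)$, so (3.1) has to be checked at only one point. We shall take $V$ to be a critical point of the restriction of $f$ to a suitable invariant subspace.

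### 4.1 The octagon

*Proof of Theorem 1.1* First let $n=4$. Since $h$ is even, $f$ is invariant under

$$R(x_1,x_2,x_3,x_4)=(-x_4,x_1,x_2,x_3).$$

The characteristic polynomial of $R$ is $(z^2-\sqrt2z+1)(z^2+\sqrt2z+1)$. Thus $R$ rotates one plane $U$ by $\pi/4$ and its orthogonal complement by $3\pi/4$. These are exactly the two angles of the octagon. The plane $U$ is spanned by

$$a=(\sqrt2,1,0,-1),\qquad R^2a=(0,1,\sqrt2,1).$$

At $V=sa$ the gradient is $(h'(\sqrt2s),h'(s),0,-h'(s))$. By (1.4) it is nonzero and orthogonal to $U$. In the above basis, the Hessian of $f|_U$ at $V$ is

$$2\operatorname{diag}\big(h''(s)+h''(\sqrt2s),\;h''(s)+h''(0)\big),$$

which is nonsingular.

The sequences $V_k$ and $\bar u_k$ satisfy the same second-order linear recurrence, and the first two terms of each are independent. The same is true of $\nabla f(V_k)$ and $\bar c_k$. We can therefore choose coordinates $u$ on $U$ and $v$ on $U^\perp$ so that (3.1) holds. If $n>4$, we set the remaining variables to zero and use them as $w$, noting that $h'(0)=0$. Proposition 3.1 gives the first assertion.

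For $h(x)=x^8-x^2$, take $s^6=1/18$. Then

$$h'(\sqrt2s)+\sqrt2h'(s)=\sqrt2\,s(72s^6-4)=0,\qquad h'(s)=-14s/9.$$

Also $h''(0)=-2$, $h''(s)=10/9$ and $h''(\sqrt2s)>0$, so (1.4) holds.

For Rastrigin's function,

$$h'(\sqrt2s)+\sqrt2h'(s)=4\sqrt2\,s+20\pi\big(\sin2\sqrt2\pi s+\sqrt2\sin2\pi s\big).$$

At $s=5/6$ this is less than $5+20\pi(1-\sqrt{3/2})<0$. At $s=7/8$ it exceeds $4+20\pi(0.99-1)>0$. So it has a root in between. On this interval $\cos2\pi s$ and $\cos2\sqrt2\pi s$ are positive, and hence $h''$ is positive at $0$, $s$ and $\sqrt2s$. Finally, $h'(s)\le7/4-10\sqrt2\pi<0$. So (1.4) holds. □

### 4.2 The heptagon

Index the first seven variables by $j\in\mathbb Z_7$, and let $R$ shift them cyclically. Put $\theta_j=2\pi j/7$ and

$$F(a,b)=\sum_{j\in\mathbb Z_7}h(\xi_j),\qquad\xi_j=a+b\cos\theta_j.$$

If $b\ne0$, then $\xi_0,\dots,\xi_3$ are distinct. The vector $(h'(\xi_j))$ is even in $j$. Hence $\nabla F(a,b)=0$ if and only if

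$$h'(\xi_j)=\lambda_2\cos2\theta_j+\lambda_3\cos3\theta_j\qquad(j\in\mathbb Z_7)\tag{4.1}$$

for some $\lambda_2$ and $\lambda_3$.

Let $\mathcal G$ consist of those $h\in\mathcal H$ that have a nondegenerate critical point $\xi_*$, and for which (4.1) holds at some $(a,b)$ with $b\ne0$, $\lambda_2\lambda_3\ne0$ and

$$\det\nabla^2F(a,b)\cdot\sum_jh''(\xi_j)\cos^2\theta_j\cdot\sum_jh''(\xi_j)\sin^2\theta_j\ne0.\tag{4.2}$$

**Lemma 4.1** *The set $\mathcal G$ is open and dense in $\mathcal H$. For each even degree at least eight, it contains almost every polynomial of that degree in $\mathcal H$.*

*Proof* The points $\xi_*$ and $(a,b)$ are nondegenerate critical points. They persist and vary continuously when $h$ is perturbed, so $\mathcal G$ is open.

To prove density, we may assume that $h$ is smooth and that all its critical points are nondegenerate [5, Chaps. 2 and 6]. Since $h\in\mathcal H$, it has at least two local minimizers.

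We claim that $F$ has a critical point with $b\ne0$. At a point $(a,0)$,

$$\nabla F=(7h'(a),0),\qquad\nabla^2F=h''(a)\operatorname{diag}(7,7/2).$$

If the claim were false, $F$ would be a Morse function with compact sublevel sets, with at least two critical points of index zero and none of index one. By [8, Theorem 3.5], $\mathbb R^2$ would have the homotopy type of a cell complex with one cell of dimension $i$ for each critical point of index $i$. A complex with two vertices and no edges is disconnected, so this is impossible.

Fix such a point $(a,b)$. By a small perturbation of $h$ with compact support, we can make arbitrary small changes to the eight numbers $h'(\xi_j)$, $h''(\xi_j)$, $0\le j\le3$. We change the first four so that (4.1) still holds and $\lambda_2\lambda_3\ne0$. The left side of (4.2) is a polynomial in the other four. It is nonzero when they all equal one, so an arbitrarily small change makes it nonzero. A nondegenerate critical point of $h$ survives these changes. This proves density.

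If $h$ is a polynomial of even degree at least eight, the same argument works within that degree. Adding a small linear term makes the critical points nondegenerate, and Hermite interpolation changes the eight numbers by a polynomial of degree at most eight. By the Tarski–Seidenberg theorem, the polynomials of the given degree in $\mathcal H\setminus\mathcal G$ form a semialgebraic set. It has empty interior, and hence measure zero [1, Chap. 2]. □

*Proof of Theorem 1.2* Let $h\in\mathcal G$, and take $V=(\xi_0,\dots,\xi_6,\xi_*,\dots,\xi_*)$. Split $\mathbb R^n$ orthogonally into three subspaces:

- the $u$-space, spanned by $(\cos\theta_j)$ and $(\sin\theta_j)$;
- the $v$-space, spanned by $(\cos\nu\theta_j)$ and $(\sin\nu\theta_j)$ for $\nu=2,3$;
- the $w$-space, spanned by the constant vector of $\mathbb R^7$ and the last $n-7$ coordinate vectors.

Place the origin at $(a,\dots,a,\xi_*,\dots,\xi_*)$. The points $V_k=R^kV$ then lie in the $u$-space, and by (4.1) the gradients $\nabla f(V_k)$ lie in the $v$-space.

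The sequences $V_k$ and $\bar u_k$ satisfy the recurrence with characteristic roots $e_{\pm1}$, and each spans a plane. The sequences $\nabla f(V_k)$ and $\bar c_k$ satisfy the recurrence with roots $e_{\pm2},e_{\pm3}$. Each spans four dimensions, because $\lambda_2\lambda_3\neq0$. So linear coordinates on the first two subspaces can be chosen to match the heptagon.

The Hessian on the $u$-space at $V$ is diagonal in the above basis, and its entries are the two sums in (4.2). Thus (3.1) holds. Lemma 2.2, Proposition 3.1 and Lemma 4.1 complete the proof. □

## 5 Removing the symmetry

A general perturbation of $f$ deforms both the polygon and its gradients. We first show that the cycle can follow such a deformation while keeping its unit steps. We then show that the deformed polygon exists.

### 5.1 Deforming the cycle

**Lemma 5.1** *Let $(u_k)$ and $(c_k)$ be 7-periodic sequences sufficiently close to those of the heptagon. Then they belong to a cycle with $|r_k|<0.4$ and $\omega_k>0.05$.*

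*Proof* Regard (2.1) and $d_0=1$ as a square system for $t$ and the remaining periodic quantities in (2.2). By the implicit function theorem, it suffices to show that its linearization at the heptagon, with $u_k$ and $c_k$ fixed, has no kernel.

For fixed $u_k$ and $c_k$, the equations (2.1) determine $(v_k,l_k,B_k)$ smoothly from $(v_{k+1},l_{k+1},B_{k+1})$. Consequently, identities that follow from (2.1) may be differentiated along any solution of the linearized system.

**A reduced system.** Put $H_k=B_k^{-1}$ and

$$t_k=\frac{d_{k+1}}{d_k},\quad\Delta_k=u_{k+1}-u_k,\quad y_k=c_{k+1}-c_k,\quad X_k=d_k(H_k)_{uu},\quad Y_k=d_k(B_k)_{vv}.$$

Apply the inverse form of the BFGS update to $g_k$, and use $H_{k+1}g_k=-\delta_k-\delta_{k+1}$. This expresses $H_k\gamma_k$ as a combination of $\delta_k$ and $\delta_{k+1}$. Taking the product with $g_{k+1}$ determines the remaining coefficient:

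$$H_k\gamma_k=(1+r_k)\big[(1-r_k+t_k)\delta_k-\delta_{k+1}\big].$$

Substitution into the update gives the following extension of [3, (2.23)]:

$$H_{k+1}=H_k+\big[(r_k-t_k)\delta_k\delta_k^T+\delta_k\delta_{k+1}^T+\delta_{k+1}\delta_k^T\big]/d_k.$$

From this and (2.1),

$$\begin{aligned}
X_{k+1}&=t_k\big(X_k+(r_k-t_k)\Delta_k\Delta_k^T+\Delta_k\Delta_{k+1}^T+\Delta_{k+1}\Delta_k^T\big),\\
Y_{k+1}&=t_k\big(Y_k+y_ky_k^T/(1+r_k)-c_kc_k^T\big).
\end{aligned}\tag{5.1}$$

Block elimination shows that, for $B\succ0$, $H=B^{-1}$ and any vectors $p,q$,

$$p^TBq=p_u^T(H_{uu})^{-1}q_u+(Bp)_v^T(B_{vv})^{-1}(Bq)_v.$$

We apply this to $\delta_k^TB_k\delta_k=d_k$ and to $\delta_k^TB_{k+1}\delta_{k+1}=-r_kd_k$, and obtain

$$\begin{aligned}
1&=c_k^TY_k^{-1}c_k+\Delta_k^TX_k^{-1}\Delta_k,\\
r_k/t_k&=c_{k+1}^TY_{k+1}^{-1}y_k-\Delta_{k+1}^TX_{k+1}^{-1}\Delta_k.
\end{aligned}\tag{5.2}$$

Rescale the $u$-coordinates of the heptagon so that $\Delta_k=(e_j^k)_{j=\pm1}$, and recall that $c_k=(e_j^k)_{j=\pm2,\pm3}$. Then the entries of $X_k$ and $Y_k$ are $X_{ij}e_{i+j}^k$ and $Y_{ij}e_{i+j}^k$, where $r=t^{-2}-1$ and

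$$X_{ij}=\frac{r-t+e_i+e_j}{e_{i+j}/t-1},\qquad 
Y_{ij}=\frac{t^2(e_i-1)(e_j-1)-1}{e_{i+j}/t-1}.$$

**Fourier modes.** Denote variations by dots. Those of $t_k,r_k,X_k,Y_k$ are 7-periodic, so we may treat each mode $\dot t_k=t\tau\zeta^k$, $\dot r_k=\rho\zeta^k$, with $\zeta=e_\nu$, separately. By (5.1), the entries of $\dot X_k$ and $\dot Y_k$ are $(\zeta e_{i+j})^k$ times

$$\dot X_{ij}=\frac{\tau(X_{ij}e_{i+j}/t-t)+\rho}{\zeta e_{i+j}/t-1},\qquad 
\dot Y_{ij}=\frac{\tau Y_{ij}e_{i+j}/t-\rho t^4(e_i-1)(e_j-1)}{\zeta e_{i+j}/t-1}.$$

Define

$$a=Y^{-1}(1)_j,\qquad a'=Y^{-1}(1-e_{-j})_j,\qquad b=X^{-1}(1)_j,\qquad b'=X^{-1}(e_{-j})_j.$$

The linearization of (5.2) is

$$a^T\dot Ya+b^T\dot Xb=0,\qquad a^T\dot Ya'-b^T\dot Xb'+\frac{\rho-r\tau}{t\zeta}=0.$$

This is a $2\times2$ system $J(\tau,\rho)^T=0$. At $t=0.85303$ we find

$$\begin{aligned}
a_2&=0.1905+0.0814\mathrm i,&a_3&=0.0878+0.0082\mathrm i,&b_1&=0.2217-0.0522\mathrm i,\\
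a_2'&=0.1983-0.1399\mathrm i,&a_3'&=0.1185-0.0283\mathrm i,&b_1'&=0.0974+0.1643\mathrm i,
\end{aligned}$$

with conjugate values at the negative indices. The entries of $J$ are as follows, with errors below $0.02$ for $t$ in the interval of Lemma 2.2.

| $\nu$ | $J_{11}$ | $J_{12}$ | $J_{21}$ | $J_{22}$ |
|---|---|---|---|---|
| 0 | $6.19$ | $-0.20$ | $1.86$ | $0.33$ |
| 1 | $0.01-0.82\mathrm i$ | $-0.40+0.12\mathrm i$ | $0.07+0.03\mathrm i$ | $0.30-0.57\mathrm i$ |
| 2 | $-0.15-0.67\mathrm i$ | $0.06+0.32\mathrm i$ | $0.16+0.03\mathrm i$ | $-0.50-0.42\mathrm i$ |
| 3 | $-0.52-0.37\mathrm i$ | $-0.07+0.16\mathrm i$ | $-0.06-0.22\mathrm i$ | $-0.67-0.02\mathrm i$ |

In every row $|J_{11}J_{22}|>4|J_{12}J_{21}|$, and the modes $-\nu$ are the conjugates. So $\dot t_k$, $\dot r_k$, $\dot X_k$ and $\dot Y_k$ all vanish. Since $d_0=1$ and $d_7=t^7$, so do $\dot d_k$ and $\dot t$.

**The remaining variables.** Let $\Psi_k=(B_k)_{vv}^{-1}(B_k)_{vu}$. The matrix $B_7$ is determined by $X_7,Y_7,d_7$ and $\Psi_7$. Then $l_7$ is determined by $(H_7g_7)_u=-\Delta_7$. Only $\Psi_7$ and $v_7$ are left free.

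The changes of variables $v\mapsto v+Cu+v^\circ$ preserve (2.1) and the quantities $u_k,c_k,d_k,X_k,Y_k$. They can produce any variation of $\Psi_7$ and $v_7$. By backward uniqueness, our variation therefore comes from a single infinitesimal change of this kind for all $0\le k\le7$. That is, $\dot\Psi_k=-C$ and $\dot v_k=Cu_k+v^\circ$. But $\Psi_7=t^7\Psi_0$, $v_7=t^7v_0$ and $\dot t=0$. Hence $C=0$ and $v^\circ=0$, and the kernel is trivial.

The bounds on $r_k$ and $\omega_k$ follow from Lemma 2.2 by continuity. □

### 5.2 Deforming the polygon

*Proof of Theorem 1.3* Use the coordinates of Sect. 4.2, and let $K$ contain the $V_k$ in its interior. Given $\tilde f$, we look for points $u_0,\dots,u_6$, a number $f^*$, affine maps $\varphi$ and $\psi$, and a matrix $C$ such that

$$\hat f(u,v,w)=\tilde f\big(u,\;v+\varphi(u)+Cw,\;w+\psi(u)\big)$$

satisfies

$$\nabla_u\hat f=0,\qquad\hat f=f^*,\qquad\nabla_w\hat f=0\qquad\text{at each }(u_k,0,0).\tag{5.3}$$

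For $\tilde f=f$ there is the solution $u_k=\bar u_k$, $\varphi=0$, $\psi=0$, $C=0$. We examine whether the derivative of (5.3) with respect to the unknowns is surjective there.

Let $n=7$. The entries of this derivative are affine functions of the four numbers $h''(\xi_j)$. Suppose that these numbers all equal one. Then the mixed blocks of the Hessians vanish, and the derivative has the components

$$\nabla^2_{uu}f\,\dot u_k+(\mathrm D\dot\varphi)^T\bar c_k,\qquad 
\bar c_k^T\dot\varphi(\bar u_k)-\dot f^*,\qquad 
\nabla^2_{ww}f\,\dot\psi(\bar u_k)+\dot C^T\bar c_k.\tag{5.4}$$

Regard these as sequences in $k\in\mathbb Z_7$. Affine functions of $\bar u_k$ span the frequencies $0,\pm1$, and the components of $\bar c_k$ span the frequencies $\pm2,\pm3$. So the third expression can be any sequence. The products in the second expression supply $\pm2$, $\pm3$ and $\pm(2-1)$, and $\dot f^*$ supplies the frequency $0$. The first expression can then be adjusted freely by $\dot u_k$.

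The derivative is thus surjective in this case, so one of its maximal minors is a nonzero polynomial in the $h''(\xi_j)$. We add surjectivity to the definition of $\mathcal G$. It is an open and semialgebraic condition, and the proof of Lemma 4.1 applies unchanged.

When $n>7$, each further variable adds an independent block of the third type in (5.4), with coefficient $h''(\xi_*)\ne0$. So the derivative is surjective for all $n\ge7$.

The equations (5.3) and their derivative depend continuously on $\tilde f\in C^2(K)$. By the implicit function theorem they have a nearby solution whenever $\tilde f$ is close to $f$. The points $u_k$ and the vectors $c_k=\nabla_v\hat f(u_k,0,0)$ are close to those of the heptagon, and $\nabla^2_{uu}\hat f$ remains nonsingular at the vertices. Lemma 5.1 provides a cycle with these data. It satisfies (3.1) for $\hat f$, and Proposition 3.1 shows that $\tilde f$ traps the method. □

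## 6 Concluding remarks

The angles $\pi/4$ and $3\pi/4$ of the perfect example are those of a symmetry shared by every sum (1.3) of four even terms. This is why the same cycle appears in Rastrigin's function. With seven variables, evenness is unnecessary. Two local minimizers of $h$ force a further critical point of the restricted function $F$, and generically this point is not stationary for $f$.

It follows that a convergence theorem covering all initial data, and a line search that accepts unit Wolfe steps, cannot be rescued by assuming that the objective is generic. This remains true for polynomials with bounded level sets. For $n\ge7$ and each even degree at least eight, Theorem 1.3 gives a nonempty open set of such polynomials that trap the method.

Our examples give up one feature of [3] and [7]: we do not require convexity along the search lines. The theorems concern unit steps, and they say nothing about the line search that takes the first local minimizer. They also leave open how large the set of failing initial data is, and whether it contains pairs with $B_1=I$ in the original variables.

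The degree eight in Theorem 1.2 is the limit of our argument. If $h$ is a polynomial of degree at most six, then $\sum_jh(a+b\cos(\theta_j+\phi))$ does not depend on $\phi$, and the Hessian in (3.1) is singular. We do not know whether the double-well function $\sum(x_i^2-1)^2$ traps the method.
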